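# SIMULTANEOUS DONSKER CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

On the line, the quantile transformation produces samples from all laws $P$ out of one sequence of random numbers, and so reduces a central limit theorem that is uniform in $P$ to a single central limit theorem. We ask when such a reduction exists for other bounded classes $\mathscr F$ and collections of laws $\mathscr P$, allowing arbitrary representations $X_i^P=\phi_P(U_i)$ with $U_i$ iid. For distribution functions on $[0,1]^d$ and all laws, the smallest attainable order of $E\sup_P\|\mathbb P_n^P-P\|_{\mathscr F}$ is $n^{-1/2}(\log n)^{3/4}$ if $d=2$ and $n^{-1/d}$ if $d\ge3$. If $d\geq 2$ and the laws have densities bounded away from zero and bounded in the Hölder norm of order $\alpha>0$, a reduction exists exactly when $\alpha>d-2$. For a general class of sets and all laws, a reduction requires the dual shatter function to be $o(m^2)$. There is also a Vapnik–Chervonenkis class for which every representation violates the simultaneous law of large numbers.

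*Key words and phrases.* Common random numbers, dual shatter function, empirical process, majorizing measures, optimal transport, quantile transformation, uniform Donsker class.

## 0. Introduction

The central limit theorem for the empirical process often holds uniformly in the underlying law $P$. Giné and Zinn (1991) characterized the classes of functions for which it is uniform over all laws, and Sheehy and Wellner (1992) developed the theory of uniformity over a given collection $\mathscr P$. In the oldest example the uniformity has a simple cause. If $X_i^P=F_P^{-1}(U_i)$ with $U_i$ uniform, then the empirical processes of all laws on the line are restrictions of one process. The supremum over $P$ can be taken inside the probability, and $P$ may even be chosen after the $U_i$ have been seen.

We ask whether other uniform central limit theorems can be explained in this way. Given a $\mathscr P$-uniform Donsker class $\mathscr F$, can one choose maps $\phi_P$, with $\phi_P(U)$ distributed as $P$, so that the functions $f\circ\phi_P$, $f\in\mathscr F$, $P\in\mathscr P$, form one Donsker class? The same question arises when a simulation reuses its random numbers while searching through a model.

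The Kolmogorov statistic is not distribution free in the plane [Simpson (1951)], but this does not decide the matter, since the preimages of the quadrants are allowed to depend on $P$. Representations of all laws by common random numbers are provided by Rosenblatt (1952), Blackwell and Dubins (1983) and Brenier (1991). Pakes and Pollard (1989) apply empirical process theory to given finite-dimensional families of simulation maps, and Sixta and Rosenthal (2026) study common random numbers as couplings for iterated random functions. We know of no earlier work that optimizes the simultaneous error over all representations, or bounds it below for all of them.

Section 1 gives the definitions. Section 2 states the optimal rates for distribution functions, followed by lower and upper bounds for general classes. Section 3 applies these to means, half-spaces and smooth densities. The general bounds are proved in Section 4. The plane, which is the critical case, is treated in Section 5.

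## 1. Schemes and simultaneous Donsker classes

Throughout, $(A,\mathbb A)$ is a standard Borel space, $\mathbf M$ is the set of all laws on it, and $\mathscr F$ is a class of measurable functions from $A$ to $[0,1]$. Sets are identified with their indicators. The letters $c,C$ denote positive constants that may change from line to line.

We use the notation of Sheehy and Wellner (1992). Thus $G_P$ is the $P$-Brownian bridge, $e_P$ is the $L^2(P)$ distance, $\rho_P^2(f,g)=\operatorname{Var}_P(f-g)$, and $N(\varepsilon,\cdot,\cdot)$ is a covering number. We write $\mathscr F\in\mathrm{CLT}(P)$ if $\mathscr F$ is $P$-Donsker. We write $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$ if, uniformly in $P\in\mathscr P$, the bridges $G_P$ are bounded and $\rho_P$-uniformly continuous and the empirical processes converge to them in the bounded Lipschitz distance.

**Definition 1.1.** A *scheme* $\phi$ for $\mathscr P$ consists of a standard Borel probability space $(S,\mu)$ and measurable maps $\phi_P:S\to A$ with $\mu\circ\phi_P^{-1}=P$, one for each $P\in\mathscr P$.

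No regularity in $P$ is required. Given a scheme, let $U_1,U_2,\dots$ be iid $\mu$, with empirical measures $\mathbb U_n$, and put
$$\mathbb P_n^P=\mathbb U_n\circ\phi_P^{-1},\qquad \mathbb X_n^P=\sqrt n(\mathbb P_n^P-P),\qquad \mathscr F_\phi=\{f\circ\phi_P:f\in\mathscr F,\ P\in\mathscr P\}.$$

**Definition 1.2.** $\mathscr F$ is a *$\mathscr P$-simultaneous Donsker class*, written $\mathscr F\in\mathrm{CLT}_s(\mathscr P)$, if $\mathscr F_\phi\in\mathrm{CLT}(\mu)$ for some scheme $\phi$.

**Definition 1.3.** The *simultaneous error* of a scheme and the *simultaneous rate* are
$$\Delta_n=\sup_{P\in\mathscr P}\|\mathbb P_n^P-P\|_{\mathscr F},\qquad R_n(\mathscr F,\mathscr P)=\inf_\phi E^*\Delta_n .$$

The scheme in the infimum may depend on $n$. If some $f\in\mathscr F$ takes both the values $0$ and $1$, a single two-point law shows that, with $c$ absolute,
$$R_n(\mathscr F,\mathbf M)\ge cn^{-1/2}.\tag{1.1}$$

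**Proposition 1.1.** *If $\mathscr F\in\mathrm{CLT}_s(\mathscr P)$, then $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$. Moreover, for a suitable scheme there are $P$-Brownian bridges $G_P^{(n)}$ such that $\sup_{P\in\mathscr P}\|\mathbb X_n^P-G_P^{(n)}\|_{\mathscr F}\to0$ in outer probability.*

*Proof.* The map $(T_Pz)(f)=z(f\circ\phi_P)$ is a contraction from $l^\infty(\mathscr F_\phi)$ to $l^\infty(\mathscr F)$. It sends $\sqrt n(\mathbb U_n-\mu)$ to $\mathbb X_n^P$ and $G_\mu$ to a version of $G_P$. Also $\rho_\mu(f\circ\phi_P,g\circ\phi_P)=\rho_P(f,g)$. Borel maps between standard Borel spaces are perfect, so outer expectations are unaffected by the representation. Hence the norm and modulus of $G_P$, and its bounded Lipschitz distance from $\mathbb X_n^P$, are at most the corresponding quantities for $\mathscr F_\phi$. For the last assertion, apply $T_P$ to Dudley's gaussian approximation for the Donsker class $\mathscr F_\phi$ [Sheehy and Wellner (1992), Theorem 1.1(C)]. □

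## 2. Simultaneous rates

Let $\mathscr O_d$ be the class of orthants $[0,t]=\prod_i[0,t_i]$ in $A=[0,1]^d$. It belongs to $\mathrm{CLT}_u(\mathbf M)$, and $\sup_PE\|\mathbb P_n^P-P\|_{\mathscr O_d}$ has order $n^{-1/2}$ in every dimension. Our main result gives the cost of moving the supremum inside.

**Theorem 2.1.** *For $n\ge2$, with constants depending only on $d$,*
$$R_n(\mathscr O_d,\mathbf M)\asymp\begin{cases}n^{-1/2},&d=1,\\ n^{-1/2}(\log n)^{3/4},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
*In each dimension one scheme attains this order for all $n$. Furthermore, $\mathscr O_d\in\mathrm{CLT}_s(\mathbf M)$ if and only if $d=1$.*

The lower bounds use only the sets $\{x_i\le s\}$, that is, the marginal distribution functions. For $d=2$ they use only laws with uniform marginals. The rates are those known, under the single uniform law, for the much larger class of sets below Lipschitz graphs; see Dudley (1982), Leighton and Shor (1989) and Talagrand (2021).

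The upper bound in the plane comes from the following substitute for the quantile transformation. Let $\lambda$ be Lebesgue measure and $V(g)$ the pointwise total variation of $g$ on $[0,1]$.

**Theorem 2.2.** *For every law $P$ on $[0,1]^2$ there is a Borel map $\phi=(\phi_1,\phi_2)$ of the square into itself with $\lambda\circ\phi^{-1}=P$ such that, for every $s\in[0,1]$,*
$$\{\phi_1\le s\}=\{u:u_1\le g_s(u_2)\},\qquad\{\phi_2\le s\}=\{u:u_2\le\bar g_s(u_1)\},$$
*where $V(g_s)\le2$ and $V(\bar g_s)\le2$.*

We turn to general classes. The obstruction is that the functions $f\circ\phi_P$ must carry enough information to identify $P$. Let $\mathcal W_p$ denote the Euclidean Wasserstein distance of order $p$.

**Theorem 2.3.** *Let $\mathbf f=(f_1,\dots,f_m)$ with $f_j\in\mathscr F$, and let $\delta>0$.*

(A) *Suppose that $\mathscr P$ contains $J$ laws whose images under $\mathbf f$ are at mutual $\mathcal W_2$-distance at least $\delta$. Then every scheme satisfies*
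$$\log N\big(\delta/(3\sqrt m),\mathscr F_\phi,e_\mu\big)\ge m^{-1}\log J.$$
*Consequently, if $\mathscr F\in\mathrm{CLT}_s(\mathscr P)$, then $\delta^2m^{-2}\log J\to0$ along every sequence of such configurations with $\delta^2/m\to0$.*

(B) *Suppose that $A$ contains $2n$ points whose images under $\mathbf f$ are at mutual Euclidean distance at least $\delta$. Then $R_n(\mathscr F,\mathbf M)\ge c\delta/m-n^{-1/2}$, with $c$ absolute.*

We shall use (A) with the Varshamov–Gilbert bound: $\{-1,1\}^M$ contains at least $e^{M/8}$ vectors, any two of which differ in at least $M/4$ places. Arrange $2M$ points in pairs, and let each vector select one point from every pair. The uniform laws on the selected sets show that
$$\text{$2M$ points carry at least $e^{M/8}$ laws at mutual total variation distance $\ge1/4$.}\tag{2.1}$$

For a class of sets $\mathscr C$, the *dual shatter function* $\pi^*(m)$ is the largest number of atoms of an algebra generated by $m$ members of $\mathscr C$.

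**Corollary 2.1.** *If $\mathscr C\in\mathrm{CLT}_s(\mathbf M)$, then $\pi^*(m)=o(m^2)$. If $\pi^*(m)\ge2n$, then $R_n(\mathscr C,\mathbf M)\ge c/m$, with $c$ absolute.*

*Proof.* Choose one point from each atom. On $\{0,1\}^m$, the quantity $\mathcal W_2^2$ dominates total variation distance, so the first assertion follows from (2.1) and (A) with $\delta=1/2$. The second follows from (B) with $\delta=1$, combined with (1.1). □

For an upper bound, say that a set $D$ *crosses* $E$ if $E\cap D$ and $E\setminus D$ are both nonempty.

**Definition 2.1.** A class $\mathscr C$ of Borel sets in a compact metric space *admits $(K,r)$-partitions* if every law $P$ is an average $K^{-1}\sum_{a=1}^KP_a$ of laws such that each member of $\mathscr C$ crosses at most $r$ of their supports.

**Theorem 2.4.** *Suppose that $\mathscr C$ admits $(K,r)$-partitions, $2\le r<K$. Let $\mathscr C_b$ be the class of intersections of $b$ members of $\mathscr C$.*

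(A) *If $r^2<K$, then $\mathscr C_b\in\mathrm{CLT}_s(\mathbf M)$.*

(B) *If $r^2>K$, there is a scheme for $\mathbf M$ whose error on $\mathscr C_b$ satisfies $E^*\Delta_n\le Cn^{-\beta}$ for all $n$, where $\beta=1-\log r/\log K$ and $C=C(K,r,b)$.*

*Proof of Theorem 2.1, apart from the rate for $d=2$.* For $d=1$, the quantile transformation makes all preimages intervals $[0,t]$. Donsker's theorem, the Dvoretzky–Kiefer–Wolfowitz inequality and (1.1) give the assertions.

In any dimension, $dk$ sets of the form $\{x_i\le s\}$ can generate $k^d$ atoms. Corollary 2.1 therefore gives $R_n\ge cn^{-1/d}$, and excludes $\mathrm{CLT}_s(\mathbf M)$ for $d\ge2$.

For $d\ge3$, halve $P$ at a median of the first coordinate, sharing any mass at the median. Halve each part at a median of the second coordinate, and continue through all $d$ coordinates. The set $\{x_i\le s\}$ crosses at most one of the two supports produced by each split in direction $i$. These sets thus admit $(2^d,2^{d-1})$-partitions, and Theorem 2.4(B) applies with $b=d$ and $\beta=1/d$. □

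The Vapnik–Chervonenkis property alone gives no simultaneous limit theorem.

**Theorem 2.5.** *There are a countable space $A$, a countable collection $\mathscr P$ and a class $\mathscr C$ of finite sets, any two of which share at most one point, such that every scheme for $\mathscr P$ has $\Delta_n=1$ almost surely for all $n$.*

This class shatters no three points, so it belongs to $\mathrm{CLT}_u(\mathbf M)$. It also has $\pi^*(m)\le1+m+\binom m2$. Thus the lower bound of Corollary 2.1 is not always attained, and our conditions do not amount to a characterization of $\mathrm{CLT}_s(\mathbf M)$.

## 3. Applications to means, half-spaces and smooth densities

In this section $A=[0,1]^d$. The first result shows that even a class of two functions can fail to be a simultaneous Donsker class.

**Theorem 3.1.** *Let $\mathscr F=\{x_1,\dots,x_d\}$ be the coordinate functions. Then $\mathscr F\in\mathrm{CLT}_s(\mathbf M)$ if and only if $d=1$. For $d\ge3$, $R_n(\mathscr F,\mathbf M)\asymp n^{-1/d}$.*

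*Proof.* For $d=1$ the quantile functions are monotone and uniformly bounded, so they form a Donsker class. For $d\ge2$, apply (2.1) to a planar grid of $k^2$ points with mesh $1/k$. In Theorem 2.3(A) we then have $m=2$, $\delta=1/(2k)$ and $\log J\ge ck^2$, which excludes $\mathrm{CLT}_s(\mathbf M)$. For $d\ge3$, the lower bound follows from (1.1) and Theorem 2.3(B), applied to a $d$-dimensional grid. The upper bound follows from Theorem 2.1, since $1-x_i=\int_0^11\{x_i\le s\}\,ds$. □

**Theorem 3.2.** *Let $\mathscr H_d$ be the class of closed half-spaces, $d\ge2$. For every $\varepsilon>0$,*
$$c_dn^{-1/d}\le R_n(\mathscr H_d,\mathbf M)\le C_{d,\varepsilon}n^{-1/d+\varepsilon}.$$

*Proof.* The lower bound is contained in Corollary 2.1. For the upper bound we use the partition theorem of Matoušek (1992). If $2\le s<N$, any $N$ points in $R^d$ can be divided into classes of between $s$ and $2s-1$ points so that, for each hyperplane, at most $C_d(N/s)^{1-1/d}$ classes have points strictly on both sides.

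Let $N=Ks$. Keep exactly $s$ points from each class, and repeat with the remaining points, which are fewer than half, until at most $s$ remain. This yields $K$ classes of exactly $s$ points, of which each hyperplane splits at most $r=\lceil C_d'K^{1-1/d}\rceil$. We may take $C_d'\geq2$.

Given $P$, choose uniform laws on $Ks$ points converging weakly to $P$ as $s\to\infty$. Along a subsequence, the uniform laws on the classes converge to laws $P_1,\dots,P_K$ with average $P$. Suppose that a half-space $\{\ell\le0\}$ crosses the support of $P_a$ for each $a\in I$. For small $\eta>0$, each of these laws charges both $\{\ell<\eta\}$ and $\{\ell>\eta\}$. So do the approximating laws for large $s$, and hence $|I|\le r$. Apply Theorem 2.4(B) with $K$ large. □

We have not determined the exact orders for the mean in the plane or for half-spaces. For orthants, we can say exactly how much smoothness restores the simultaneous property. Let $\mathscr P_{\alpha,B}$ consist of the laws with a density $p\ge1/B$ whose Hölder norm satisfies $\|p\|_\alpha\le B$ [see van der Vaart and Wellner (1996), Section 2.7.1].

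**Theorem 3.3.** *Let $d\ge2$, $\alpha>0$ and $B>1$. Then $\mathscr O_d\in\mathrm{CLT}_s(\mathscr P_{\alpha,B})$ if and only if $\alpha>d-2$.*

*Proof.* Fix a smooth function $\psi$, supported in the open cube, with integral zero and with positive integral over $\{x_1\le1/2\}$. For a small fixed $c$, all the densities
$$1+ck^{-\alpha}\sum_{z\in\{0,\dots,k-1\}^d}\sigma_z\psi(kx-z),\qquad\sigma_z=\pm1,$$
belong to $\mathscr P_{\alpha,B}$. Let $\mathbf f$ consist of the $m=2dk$ sets $\{x_i\le l/(2k)\}$. If two sign vectors differ in at least a quarter of their places, the image laws are at total variation distance at least $c'k^{-\alpha}$. Theorem 2.3(A) applies with $\delta^2=c'k^{-\alpha}$ and $\log J\ge k^d/8$. It requires $k^{d-2-\alpha}\to0$, which proves necessity.

For sufficiency we may lower $\alpha$ and enlarge $B$ so that $\alpha$ is not an integer. Put $\gamma=(d-1)/(1+\alpha)<1$. By Ossiander's (1987) theorem, it suffices to find a scheme whose preimages of orthants can be covered, for $0<\varepsilon<1$, by
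$$\exp(C\varepsilon^{-\gamma})\text{ brackets }[D^-,D^+]\text{ with }\mu(D^+\setminus D^-)\le\varepsilon.\tag{a}$$

First let $q$ be a density with respect to the uniform law on the torus $\mathbb T=(R/2\mathbb Z)^d$, with $\|q-1\|_\alpha\le\eta$. As in Dacorogna and Moser (1990), we use a map that is one derivative smoother than its Jacobian. The operator $v\mapsto\det(I+D^2v)-1$ is smooth from the mean-zero functions in $C^{2+\alpha}(\mathbb T)$ to those in $C^\alpha(\mathbb T)$. Its derivative at zero is the Laplacian, an isomorphism by Schauder's estimates. For small $\eta$, the inverse function theorem gives $v$ with $\det(I+D^2v)=q$ and $\|v\|_{2+\alpha}\le C\eta$.

Then $\Psi(x)=x+\nabla v(x)$ is a diffeomorphism of $\mathbb T$, and $\Psi^{-1}(U)$ has density $q$ when $U$ is uniform. For $t\in[0,1]^d$, the set $\Psi([0,t])$ is an intersection of $d$ regions. Each lies between two graphs of functions of $d-1$ variables with uniformly bounded $C^{1+\alpha}$ norms. These sets satisfy (a) by the Kolmogorov–Tikhomirov bound [van der Vaart and Wellner (1996), Theorem 2.7.1].

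Next let $p$ be a density on the cube with $\|p-1\|_\alpha$ sufficiently small. Extending $p-1$ to $\mathbb T$ and normalizing, we express $p$ as such a $q$ conditioned on the cube. From independent uniform points $u_1,u_2,\dots$ of $\mathbb T$, take the first one in $E=\Psi([0,1]^d)$ and apply $\Psi^{-1}$; return $0$ if there is none. Let $[E^-,E^+]$ and $[D^-,D^+]$ be $\varepsilon$-brackets for $E$ and $\Psi([0,t])$. They decide whether the output lies in $[0,t]$, provided that the sequence reaches $E^-$ without meeting $(E^+\setminus E^-)\cup(D^+\setminus D^-)$ up to and including that time. For small $\varepsilon$ the measure of $E^-$ is bounded below, so the exceptional event has probability at most $C\varepsilon$. Thus (a) is preserved.

Finally, divide the cube into $l^d$ equal subcubes. For every $p\in\mathscr P_{\alpha,B}$, the rescaled conditional densities are within $CB^2l^{-\min(\alpha,1)}$ of $1$ in Hölder norm. Fix $l$ so large that the preceding step applies to them, and select the subcube by the quantile transformation of one more uniform variable. The preimage of an orthant is then a union of at most $l^d$ products of an interval with a set already treated. Hence (a) holds. □

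## 4. Proofs for Section 2: General classes

The proofs of Theorems 2.3(A) and 2.5 are akin to counting arguments for universal graphs; see, for example, Hatami and Hatami (2022).

*Proof of Theorem 2.3.* (A) Cover $\mathscr F_\phi$ by $N$ balls of radius $\delta/(3\sqrt m)$. To each of the $J$ laws assign $m$ balls containing $f_1\circ\phi_P,\dots,f_m\circ\phi_P$, respectively. If $P$ and $Q$ receive the same balls, the coupling $(\mathbf f\circ\phi_P,\mathbf f\circ\phi_Q)$ shows that their images are within $\mathcal W_2$-distance $2\delta/3$. Hence $N^m\ge J$.

If $\mathscr F_\phi\in\mathrm{CLT}(\mu)$, Sudakov's minorization gives $\varepsilon^2\log N(\varepsilon,\mathscr F_\phi,\rho_\mu)\to0$ [see Sheehy and Wellner (1992), Lemma 5.1]. The same holds for $e_\mu$, because the means lie in $[0,1]$. This proves (A).

(B) Denote the points by $x_{l,\pm1}$, $l\le n$. For $\sigma\in\{-1,1\}^n$, let $\phi_\sigma$ be the map representing the uniform law on $\{x_{l,\sigma_l}:l\le n\}$. If $\sigma$ and $\tau$ differ in $H$ places, then $\mu(\phi_\sigma\ne\phi_\tau)\ge H/n$.

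Let $h_1,\dots,h_n$ be independent random functions, each assigning independent fair signs to the $2n$ points. Put $y(\sigma)=(h_i(\phi_\sigma(U_i)))_{i\le n}$, and let $Z$ be the number of distinct vectors $y(\sigma)$. For independent uniform $\sigma$ and $\tau$,
$$EZ^{-1}\le\Pr\{y(\sigma)=y(\tau)\}\le E\Big(1-\frac H{2n}\Big)^n\le\Big(\frac{1+e^{-1/2}}2\Big)^n\le e^{-n/5}.$$
So $Z\ge e^{n/5}/2$ with probability at least $1/2$. On this event, for $n\ge n_0$, Sauer's lemma shows that the vectors $y(\sigma)$ realize all sign patterns on some set of at least $2cn$ coordinates. Choose $\sigma$ to match independent Rademacher variables $\epsilon_i$ on these coordinates, without looking at the others. This gives
$$cn\le E\max_\sigma\sum_i\epsilon_ih_i(\phi_\sigma(U_i)).\tag{a}$$

Maurer's (2016) contraction inequality states that if $|\psi_i(\sigma)-\psi_i(\tau)|\le|\mathbf v_i(\sigma)-\mathbf v_i(\tau)|$ for all $i,\sigma,\tau$, then
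$$E\max_\sigma\sum_i\epsilon_i\psi_i(\sigma)\le\sqrt2\,E\max_\sigma\sum_{i,j}\epsilon_{ij}v_{ij}(\sigma).$$
On our $2n$ points, $|h_i(x)-h_i(x')|\le(2/\delta)|\mathbf f(x)-\mathbf f(x')|$. The right side of (a) is therefore at most
$$\frac{2\sqrt2}\delta\sum_{j=1}^mE\max_\sigma\sum_i\epsilon_if_j(\phi_\sigma(U_i))\le\frac{2\sqrt2\,m}\delta\big(2nE^*\Delta_n+\sqrt n\big).$$
In the last step we centered the functions, used $E|\sum\epsilon_i|\le\sqrt n$, and desymmetrized [van der Vaart and Wellner (1996), Lemma 2.3.6]. This proves (B) for $n\ge n_0$. Since $\delta\le m$, the remaining cases are trivial when $c$ is small. □

*Proof of Theorem 2.4.* Iterating Definition 2.1 gives laws $P_w$, indexed by finite words in $\{1,\dots,K\}$, with $P_\emptyset=P$ and $P_w=K^{-1}\sum_aP_{wa}$. Their supports are nested. Hence each member of $\mathscr C$ crosses at most $r^j$ supports with $|w|=j$.

Let $\nu$ be the law on $\{1,\dots,K\}^{\mathbb N}\times A$ determined by $\nu([w]\times E)=K^{-|w|}P_w(E)$, where $[w]$ is a cylinder. Give $S=\{1,\dots,K\}^{\mathbb N}\times[0,1]$ its uniform law $\mu$. By disintegration there is a Borel map $\phi_P$ such that $(\omega,\phi_P(\omega,t))$ has law $\nu$. Almost surely,
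$$\phi_P(\omega,t)\in\bigcap_j\operatorname{supp}P_{\omega_1\cdots\omega_j}.$$
These intersections are the nonempty sections of a compact set. Using a Borel selection on the exceptional null set, we make the inclusion hold everywhere.

Call $[w]\times[0,1]$ a cell of level $|w|$. Every $D\in(\mathscr C_b)_\phi$ crosses at most $br^j$ cells of level $j$. Let $B_j$ be their union, and let $D_j$ be the union of the cells of level $j$ contained in $D$. Then
$$D_j\subset D\subset D_j\cup B_j,\qquad\mu(B_j)\le b(r/K)^j.\tag{a}$$
To pass from one level to the next, one classifies each child of a crossed cell as inside, outside or crossed. So the sequence $(D_i,B_i)_{i\le j}$ has at most
$$3^{1+Kb(1+r+\cdots+r^{j-1})}\le\exp(Cr^j)\tag{b}$$
possible values as $D$, and with it $P$, varies. If $r^2<K$, then (a) and (b) bound the bracketing integral by $C\sum_j(r^2/K)^{j/2}<\infty$. Ossiander's theorem gives (A).

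For (B), Bernstein's inequality bounds the expected maximum of $|\mathbb U_n-\mu|$ over $N$ sets of measure at most $v$ by $C\{(v\log(2N)/n)^{1/2}+\log(2N)/n\}$. Apply this to the sets $D_i\setminus D_{i-1}\subset B_{i-1}$, $1\le i\le j$, and to the sets $B_j$. Since $D_0\in\{\emptyset,S\}$ and
$$|(\mathbb U_n-\mu)(D\setminus D_j)|\le2\mu(B_j)+|(\mathbb U_n-\mu)(B_j)|,$$
we obtain
$$E^*\Delta_n\le C\sum_{i=0}^j\Big\{\frac{(r^2/K)^{i/2}}{\sqrt n}+\frac{r^i}n\Big\}+2b\Big(\frac rK\Big)^j.$$
Choose $j$ with $K^{j-1}<n\le K^j$. □

*Proof of Theorem 2.5.* Call a family $H$ of $n$-subsets of $[N]=\{1,\dots,N\}$ *linear* if any two of its members, called blocks, share at most one point. Let $A$ contain a separate copy of $[N]$ for every $N\ge n\ge2$ and every such $H$. Let $\mathscr C$ consist of all blocks and $\mathscr P$ of the uniform laws on the copies. Fix a scheme, with maps $\phi_H$.

Fix $n\ge2$ and $N_0$. Let $B\subset S^n$ be the set of tuples that some $\phi_H$, with block size $n$ and $N\ge N_0$, sends into a single block. On $B$ we have $\Delta_i\ge1-n/N_0$ for all $i\le n$. It therefore suffices to prove $\mu^n(B)=1$. Suppose instead that $\mu^n(B)=1-4\eta$ with $\eta>0$.

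For large $N$, draw $M=\lceil N^{3/2}\rceil$ independent uniform tuples $e_1,\dots,e_M$ from $[N]^n$. Discard each tuple that has a repeated entry or shares two distinct entries with another. A given tuple is discarded with probability at most $n^2/N+Mn^4/N^2$, which tends to zero. The retained tuples form a linear family $H$.

Given the tuples, draw independent points $\omega_v$ from $\mu(\,\cdot\mid\phi_H=v)$, $v\in[N]$, and put
$$B_\omega=\{(v_1,\dots,v_n)\in[N]^n:(\omega_{v_1},\dots,\omega_{v_n})\in B\}.$$
Every retained tuple lies in $B_\omega$. The conditional laws average to $\mu$, so $E|B_\omega|/N^n\le\mu^n(B)+n^2/N$. It follows that, for large $N$, the event
$$|B_\omega|\le(1-2\eta)N^n\quad\text{and}\quad\#\{l:e_l\in B_\omega\}\ge(1-\eta)M\tag{a}$$
has probability at least $\eta$.

If $\omega$ had law $\mu^N$ and were independent of the tuples, Hoeffding's inequality would bound the probability of (a) by $\exp(-2\eta^2M)$. The actual conditional law of $\omega$ has density at most $N^N$ with respect to $\mu^N$. Thus $\eta\le N^N\exp(-2\eta^2N^{3/2})$, which is false for large $N$. □

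## 5. Proofs for Section 2: The plane

We first prove a finite version of Theorem 2.2. Partitions of a rectangle with areas prescribed by a table were studied by Evans et al. (2013), who preserve the adjacencies of the table. We need instead to control each boundary between rows or columns. Optimal transport controls a weighted average of their variations. We then choose the weights by the fixed point argument familiar from market equilibrium [Gale (1955)].

**Lemma 5.1.** *Let $k\geq2$, and let $p_{ij}>0$, $1\le i,j\le k$, sum to one. The unit square has a partition into sets $E_{ij}$ of areas $p_{ij}$ such that, up to null sets,*
$$\bigcup_{i\le l,\,j}E_{ij}=\{u_1\le g_l(u_2)\},\qquad\bigcup_{i,\,j\le l}E_{ij}=\{u_2\le\bar g_l(u_1)\},\qquad 1\le l<k.$$
*The functions $g_l,\bar g_l$ take values in $[0,1]$, are nondecreasing in $l$, and have variation at most $2$.*

*Proof.* Let $\Lambda$ be the set of vectors $w=(\alpha_1,\dots,\alpha_{k-1},\beta_1,\dots,\beta_{k-1})$ with sum one and all entries at least $1/(4k)$. For $w\in\Lambda$ put $x_i=\sum_{l<i}\alpha_l$ and $y_j=\sum_{l<j}\beta_l$.

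By Brenier's (1991) theorem, there is a unique continuous convex function $\psi$ on the square, with $\psi(0)=0$, whose gradient sends $\lambda$ to $\sum p_{ij}\delta_{(x_i,y_j)}$. It has the form
$$\psi(u)=\max_{i,j}(x_iu_1+y_ju_2-c_{ij}),\qquad0\le c_{ij}\le1.$$
Let $E_{ij}$ be the convex polygon on which the $(i,j)$ term is maximal. Its area is $p_{ij}$. The union of the polygons with $i\le l$ has the required form, where $g_l(t)$ is the truncation to $[0,1]$ of
$$\min_{i'>l,\,j'}\ \max_{i\le l,\,j}\ \frac{(y_j-y_{j'})t-c_{ij}+c_{i'j'}}{x_{i'}-x_i}.\tag{a}$$
This is nondecreasing in $l$. Define $\bar g_l$ symmetrically, and let
$$\mathbf V(w)=\big(V(g_1),\dots,V(g_{k-1}),V(\bar g_1),\dots,V(\bar g_{k-1})\big).$$

We first show that $\mathbf V$ is continuous on $\Lambda$. The areas of the polygons depend continuously on $(w,c)$, since the slopes $(x_i,y_j)$ are distinct. By compactness and the uniqueness of $\psi$, the numbers $c_{ij}$ are continuous in $w$. So $g_l$ is continuous in $w$ for the supremum norm. By (a), it is piecewise affine, with slopes and number of pieces bounded in terms of $k$. The derivatives $g_l'$ therefore range over a relatively compact subset of $L^1$, and uniform convergence of $g_l$ forces $L^1$ convergence of $g_l'$. The same holds for $\bar g_l$.

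Next we show that
$$\langle w,\mathbf V(w)\rangle\le1\qquad\text{for all }w\in\Lambda.\tag{b}$$
For an edge $e$ shared by $E_{ij}$ and $E_{i'j'}$, let $h_e$ and $v_e$ be the lengths of its horizontal and vertical projections. Put $\xi_e=|x_i-x_{i'}|$ and $\zeta_e=|y_j-y_{j'}|$. The edge is orthogonal to $(x_i-x_{i'},y_j-y_{j'})$, so $h_e\xi_e=v_e\zeta_e$. Hence
$$h_e\xi_e+v_e\zeta_e=2(h_e\xi_ev_e\zeta_e)^{1/2}\le v_e\xi_e+h_e\zeta_e.\tag{c}$$
Inside the open square, and apart from finitely many points, the graph of $g_l$ consists of the edges with $\min(i,i')\le l<\max(i,i')$. Their horizontal projections have total length $V(g_l)$. Their vertical projections have total length at most $1$. Multiplying by $\alpha_l$ and summing gives
$$\sum_eh_e\xi_e=\sum_l\alpha_lV(g_l),\qquad\sum_ev_e\xi_e\le\sum_l\alpha_l.$$
Likewise $\sum_ev_e\zeta_e=\sum_l\beta_lV(\bar g_l)$ and $\sum_eh_e\zeta_e\le\sum_l\beta_l$. Summing (c) proves (b).

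Let $\Pi$ be the Euclidean projection onto $\Lambda$. By Brouwer's theorem, $w\mapsto\Pi(w+\mathbf V(w))$ has a fixed point $w^*$. Then, by (b),
$$\langle w,\mathbf V(w^*)\rangle\le\langle w^*,\mathbf V(w^*)\rangle\le1\qquad\text{for all }w\in\Lambda.$$
Any prescribed entry of $w\in\Lambda$ can be made at least $1/2$. Thus every entry of $\mathbf V(w^*)$ is at most $2$. □

*Proof of Theorem 2.2.* Choose laws $P_k$ converging weakly to $P$, with $P_k$ supported on the grid $\{(i/k,j/k):1\le i,j\le k\}$ and charging all its points. Apply Lemma 5.1, and let $\phi^{(k)}$ send $E_{ij}$ to $(i/k,j/k)$. For rational $q\in[0,1)$, the set $\{\phi_1^{(k)}\le q\}$ agrees almost everywhere with $\{u_1\le\gamma_q^{(k)}(u_2)\}$, where $\gamma_q^{(k)}=g_{\lfloor kq\rfloor}$ and $g_0=0$.

By Helly's theorem and a diagonal argument, along a subsequence $\gamma_q^{(k)}\to\gamma_q$ pointwise for every $q$. The limits are nondecreasing in $q$ and have variation at most $2$. Define
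$$\phi_1(u)=\inf\{q:u_1\le\gamma_q(u_2)\},\qquad\inf\emptyset=1.$$
The graphs of the $\gamma_q$ form a null set. For almost every $u$, therefore, $q>\phi_1(u)$ implies $\phi_1^{(k)}(u)\le q$ eventually, and $q<\phi_1(u)$ implies $\phi_1^{(k)}(u)>q$ eventually. Construct $\phi_2$ in the same way along a further subsequence. Then $\phi^{(k)}\to\phi$ almost everywhere, so $\phi$ has law $P$.

For $s<1$ the required identity holds at every point with $g_s=\inf_{q>s}\gamma_q$. This is a pointwise limit of functions of variation at most $2$. For $s=1$ take the constant function $1$. □

*Proof of the upper bound in Theorem 2.1 for $d=2$.* Use the maps of Theorem 2.2. Fix the sample, and couple $Y\sim\lambda$ with $Y'\sim\mathbb U_n$ so that $|Y-Y'|\le r=\mathcal W_\infty(\mathbb U_n,\lambda)$. If $\{u_1\le g(u_2)\}$ contains exactly one of $Y,Y'$, then
$$\inf_Ig-r\le Y_1\le\sup_Ig+r,\qquad I=[Y_2-r,Y_2+r]\cap[0,1].$$
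This event has probability at most $2r+2rV(g)\le6r$. The preimage of an orthant is an intersection of two such sets, one in each direction. Hence
$$\Delta_n\le12\,\mathcal W_\infty(\mathbb U_n,\lambda).$$
By the theorem of Leighton and Shor (1989), in the form given by García Trillos and Slepčev (2015), Theorem 1.1, we have $\mathcal W_\infty(\mathbb U_n,\lambda)\le Cn^{-1/2}(\log n)^{3/4}$ outside an event of probability $O(1/n)$. Since $\Delta_n\le1$, the bound on $E^*\Delta_n$ follows. □

For the lower bound we perturb the uniform density by a relative amount of order $L^{-1/2}$ at each of $L$ scales. The same balance underlies the lower bounds for matchings; see Talagrand (2021), Chapter 4. Here the preimages of orthants are arbitrary sets, so we must bound their complexity by counting information.

Fix $L\ge9$ and put $a=1/(20\sqrt L)$. Let $\mathscr Q_j$ be the set of dyadic squares of side $2^{-j}$. For such a square $Q$, let $h_Q$ equal $1$ on its lower left and upper right quarters, $-1$ on the other two, and $0$ outside. For independent fair signs $\sigma_Q$, let $P_\sigma$ have density
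$$\prod_{j=0}^{L-1}\Big(1+a\sum_{Q\in\mathscr Q_j}\sigma_Qh_Q\Big).\tag{5.1}$$
Integrating over the binary digits of either coordinate, starting with the finest, shows that $P_\sigma$ is a law with uniform marginals.

Fix any scheme, and write $\phi_\sigma$ for its map at $P_\sigma$. Put $T=\{l2^{-L-1}:0\le l<2^{L+1}\}$ and
$$D^i_{\sigma,s}=\phi_\sigma^{-1}\{x_i\le s\},\qquad i=1,2,\quad s\in T.$$

**Lemma 5.2.** *Let $\eta=1/200$, $8\le j<L$ and $k=2^j$. Every nonempty family $\mathscr N$ of at most $e^{\eta k}$ measurable subsets of $S$ satisfies*
$$\frac1{|T|}\sum_{s\in T}\sum_{i=1}^2E_\sigma\,e_\mu(D^i_{\sigma,s},\mathscr N)\ge\eta^2\sqrt{a/k}.$$

*Proof.* Suppose not. We shall recover most of the $k^2$ signs of level $j$ from too short a description.

The set $T$ is the disjoint union of the grids $T_\theta=\{\theta+l/(4k):0\le l<4k\}$, where $\theta\in T\cap[0,1/(4k))$. Fix $\theta$ such that the average over $T_\theta$ is also less than $\eta^2\sqrt{a/k}$. Call one of the $8k$ pairs $(i,s)$, $s\in T_\theta$, *bad* if $e_\mu(D^i_{\sigma,s},\mathscr N)>\eta\sqrt{a/k}$. By Markov's inequality, the expected number of bad pairs is at most $4\eta k$.

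If $Q\in\mathscr Q_j$ has lower left corner $(x,y)$, put
$$R_Q=\big(x+\theta,\ x+\theta+\tfrac1{4k}\big]\times\big(y+\theta,\ y+\theta+\tfrac1{4k}\big].$$
This square lies in the lower left quarter of $Q$. Therefore
$$P_\sigma(R_Q)=(1+a\sigma_Q)w_Q,\tag{a}$$
where $w_Q$ is the integral over $R_Q$ of the product (5.1) with level $j$ omitted. At each point that product has mean $1$ and second moment at most $(1+a^2)^L\le e^{1/400}$. Since $R_Q$ has area $1/(16k^2)$, Chebyshev's inequality gives
$$\Pr\{w_Q<1/(32k^2)\}\le4(e^{1/400}-1)<0.011.\tag{b}$$

For each pair $(i,s)$, record either that it is bad or, if it is not, a member of $\mathscr N$ nearest to $D^i_{\sigma,s}$. Since $k\ge256$, the number of possible records is at most
$$(1+e^{\eta k})^{8k}\le\exp(16\eta k^2).\tag{c}$$

The set $\phi_\sigma^{-1}(R_Q)$ is a Boolean combination of four sets $D^i_{\sigma,s}$. Call $Q$ *usable* if none of its four pairs is bad. Each pair serves at most $k$ squares, so the expected number of unusable squares is at most $4\eta k^2$. For each usable $Q$, form the same Boolean combination of the recorded sets. Delete all points that lie in more than one of these combinations, and call the resulting disjoint sets $\tilde R_Q$.

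Let $Z$ be the union, over the pairs that are not bad, of the symmetric differences between the true and the recorded sets. Then $\mu(Z)\le8k\cdot\eta^2a/k$. Outside $Z$, the set $\tilde R_Q$ agrees with $\phi_\sigma^{-1}(R_Q)$. Both families are disjoint, so
$$\sum_{Q\text{ usable}}|\mu(\tilde R_Q)-P_\sigma(R_Q)|\le2\mu(Z)\le16\eta^2a.\tag{d}$$

Set $\hat\sigma_Q=-1$ if $Q$ is usable and $\mu(\tilde R_Q)<w_Q$, and set $\hat\sigma_Q=1$ otherwise. By (a), a usable square with $w_Q\ge1/(32k^2)$ and $\hat\sigma_Q\ne\sigma_Q$ contributes at least $a/(32k^2)$ to (d). There are at most $512\eta^2k^2$ such squares. With (b), the expected proportion of wrong signs is at most $4\eta+0.011+512\eta^2<0.05$. Thus
$$E\sum_{Q\in\mathscr Q_j}\sigma_Q\hat\sigma_Q>0.9k^2.\tag{e}$$

On the other hand, condition on the signs of all levels other than $j$. The numbers $w_Q$ are then fixed, and $\hat\sigma$ is a function of the record. By (c) and the subgaussian maximal inequality, the left side of (e) is at most $(2k^2\cdot16\eta k^2)^{1/2}=0.4k^2$. This is a contradiction. □

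*Proof of the lower bound in Theorem 2.1 for $d=2$.* Let $\mathscr D$ be the indexed family of all the sets $D^i_{\sigma,s}$. Its size $N$ satisfies $\log N\le C4^L$. Let $W_\mu$ be the isonormal process on $L^2(\mu)$. Talagrand's majorizing measure theorem [Talagrand (1987); (2021), Chapter 2] provides families $\mathscr N_l\subset\mathscr D$ with $|\mathscr N_l|\le2^{2^l}$ and
$$\sum_{l\ge0}2^{l/2}e_\mu(D,\mathscr N_l)\le C\,E\max_{\mathscr D}W_\mu\qquad\text{for every }D\in\mathscr D.\tag{a}$$
For $0\le l\le L-9$, Lemma 5.2 applies to $\mathscr N_l$ with $j=l+8$. Averaging (a) over $\sigma$, $s$ and $i$ gives $E\max_{\mathscr D}W_\mu\ge c(L-8)\sqrt a$. Since $G_\mu(D)=W_\mu(D)-\mu(D)W_\mu(S)$, it follows that
$$E\max_{\mathscr D}G_\mu\ge cL^{3/4}-C.\tag{b}$$

We pass to the empirical process by Lindeberg's method, smoothing the maximum as in Chatterjee (2005). Put $\beta=\log N$ and $F(z)=\beta^{-1}\log\sum_De^{\beta z_D}$. Then $0\le F(z)-\max_Dz_D\le1$. The third derivative of $F$ in a direction $v$ is $\beta^2$ times a third central moment of the entries of $v$, so it is at most $8\beta^2\|v\|_\infty^3$ in absolute value.

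Replace the $n$ summands of $\sqrt n(\mathbb U_n-\mu)$, one at a time, by independent copies of $n^{-1/2}G_\mu$. The first two moments agree, and $E\|G_\mu\|_{\mathscr D}^3\le C(\log N)^{3/2}$. Taylor's formula yields
$$\Big|E\max_{\mathscr D}\sqrt n(\mathbb U_n-\mu)-E\max_{\mathscr D}G_\mu\Big|\le1+C\frac{(\log N)^{7/2}}{\sqrt n}.\tag{c}$$
For large $n$ take $L=\lfloor(\log_4n)/7\rfloor$. The right side of (c) is then bounded, so (b) gives
$$\sqrt n\,E^*\Delta_n\ge c(\log n)^{3/4}-C.$$
The constants do not depend on the scheme. This proves the lower bound for large $n$. For the remaining $n$, use the uniform law and the set $\{x_1\le1/2\}$. □
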